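\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{A short proof of the order two conditions for sampling constrained Langevin dynamics on a compact hypersurface}
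\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the conditions of Laurent and Vilmart under which an ergodic projected Runge-Kutta method samples with order two the invariant measure of the overdamped Langevin equation on a compact connected hypersurface.
The original proof tabulates more than a hundred exotic aromatic forests and integrates by parts repeatedly. The new one uses no trees and can be checked by hand.
Expanding one step in the coordinates of the tangent plane, we show that the conditions turn the leading term of the local weak error into an explicit second order operator in divergence form.
One of the original conditions is not needed.
\end{abstract}

\section{Introduction}

Let $\zeta\colon\R^D\to\R$ be smooth, with $D\geq2$, and suppose that $\MM=\{\zeta=0\}$ is compact and connected and that $g=\nabla\zeta$ does not vanish on $\MM$. Write $N=g/|g|$ for the unit normal and $\Pi=I-NN^T$ for the tangential projection. For smooth $f\colon\R^D\to\R^D$ and $\Sigma\colon\R^D\to\R^{D\times D}$, and a standard Brownian motion $W$ in $\R^D$, the Stratonovich equation
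\begin{equation}\label{eq:SDE}
dX=\Pi(X)f(X)\,dt+\Pi(X)\Sigma(X)\circ dW,\qquad X(0)\in\MM,
\end{equation}
defines a diffusion on $\MM$. Our subject is the constrained overdamped Langevin equation of molecular dynamics \cite{LRS},
\begin{equation}\label{eq:Langevin}
dX=\Pi(X)f(X)\,dt+\sigma\,\Pi(X)\circ dW,\qquad f=-\nabla V,\quad\sigma>0,
\end{equation}
with a smooth potential $V$. Its invariant probability measure $\mu_\infty$ is proportional to $e^{-2V/\sigma^2}d\sigma_\MM$, where $\sigma_\MM$ is the surface measure. An integrator with step $h$ has order $r$ for the invariant measure if its long time averages of smooth functions differ by $\OO(h^r)$ from the averages under $\mu_\infty$.

Laurent and Vilmart \cite{LV} introduced a class of projected Runge-Kutta methods for \eqref{eq:Langevin} and found algebraic conditions on the coefficients that imply order two \cite[Thm.~3.8]{LV}. Their argument has two parts.
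The first is a criterion for any order \cite[Thm.~2.5]{LV}, which extends \cite{AVZ} to manifolds and is derived from the weak backward error analysis of \cite{DF}. If $\LL$ is the generator and one step satisfies $\E[\phi(X_1)]=\phi+h\LL\phi+h^2\cA_1\phi+\dots$, the criterion reduces order two to the identity $\int\cA_1\phi\,d\mu_\infty=0$.
The second part, where the difficulty lies, is the proof of this identity. The operator $\cA_1$ is expanded in an extension of the exotic aromatic B-series of \cite{LV0}, and its terms of order four, three and two are integrated by parts in turn. The coefficients before and after this reduction fill two tables, in twelve parts altogether \cite[App.~D]{LV}.

The algebraic structure of these series was later described in \cite{BL}. Intrinsic integrators with a lighter order theory were developed in \cite{BBH,BM}, but they form a different class of methods. We know of no other proof of the order conditions of \cite{LV}.

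This article replaces the tables by one formula. For $\sigma=1$, we prove that the order conditions imply
\begin{equation}\label{eq:main}
\cA_1\phi=\tfrac12\LL^2\phi+e^{2V}\Div_\MM\big(e^{-2V}B\,\nabla_\MM\phi\big),\qquad B=\big(\beta-\tfrac12\big)K+\tfrac\nu2S^2.
\end{equation}
Here $S$ is the Weingarten map of $\MM$, $K$ is the tangential part of the derivative of the It\^o drift, and $\beta,\nu$ are two numbers determined by the method. The required identity then follows from the divergence theorem.

Three observations keep the proof of \eqref{eq:main} short. First, only the values of $\phi$ on $\MM$ matter, so we may take $\phi$ constant along the direction normal to $\MM$ at the starting point. Then only the tangential part of the step is needed, and the $h^2$ coefficient of the Lagrange multiplier never has to be computed. Second, once the noise is split into its tangential and normal parts, many terms vanish by parity. Third, several groups of order conditions just say that a weighted sum over the stages reproduces $\LL f$ or $\LL g$, and we keep these quantities unexpanded.

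We obtain \cite[Thm.~3.8]{LV} in full, with unprojected internal stages allowed, and with one condition fewer. No result of \cite{LV} is used. In particular, we also reprove the criterion for any order. For that part we claim no new idea: we use the Poisson equation method of Mattingly, Stuart and Tretyakov \cite{MST}, which was applied on manifolds in \cite{Zhang,BLST} (see also \cite{TT,LMS} for expansions of the bias). Our calculation is specific to order two, whereas the B-series formalism also generates conditions of higher order.

Section~\ref{sec:criterion} states the criterion, which is proved in Appendix~\ref{app:criterion}. Section~\ref{sec:RK} presents the methods and their order conditions, and deduces order two from \eqref{eq:main}. Section~\ref{sec:proof} proves \eqref{eq:main}.

\section{A criterion for high order ergodic approximation}
\label{sec:criterion}

This section concerns the general equation \eqref{eq:SDE}, with generator $\LL$. Test functions are smooth, a star denotes the adjoint in $L^2(d\sigma_\MM)$, and $\mu(\phi)$ stands for $\int_\MM\phi\,d\mu$.

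\begin{ass}\label{ass:elliptic}
The operator $\LL$ is elliptic on $\MM$, that is, $\Sigma(x)^Tv\neq0$ for all $x\in\MM$ and all nonzero $v\in T_x\MM$.
\end{ass}

This always holds for \eqref{eq:Langevin}. We use the following classical facts on elliptic diffusions on a compact connected manifold (see \cite[Chap.~V]{IW} and \cite[Chap.~5]{Taylor}).
There is a unique invariant probability measure $d\mu_\infty=\rho_\infty d\sigma_\MM$, its density is smooth, and $u(x,t)=\E[\phi(X(t))\,|\,X(0)=x]$ tends to $\mu_\infty(\phi)$ uniformly in $x$ as $t\to\infty$.
By the Fredholm alternative, $\LL\psi=\phi$ has a smooth solution if $\mu_\infty(\phi)=0$, and $\LL^*\rho=\phi$ has a unique smooth solution with $\sigma_\MM(\rho)=0$ if $\sigma_\MM(\phi)=0$.

Let $X_{n+1}=\Phi(X_n,h,\xi_n)$ be an integrator with values in $\MM$, where the $\xi_n$ are independent and identically distributed. We call it \emph{ergodic} if, for each small $h$, there is a probability measure $\mu^h$ on $\MM$ such that $\frac1{M}\sum_{n<M}\phi(X_n)\to\mu^h(\phi)$ almost surely as $M\to\infty$, for every $\phi$. Its signed error is $\err(\phi,h)=\mu^h(\phi)-\mu_\infty(\phi)$.

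\begin{ass}\label{ass:expansion}
There are linear differential operators $\cA_0,\cA_1,\dots$ with smooth coefficients such that, for every $\phi$ and every $k\geq1$, uniformly in $x\in\MM$,
\[
\E[\phi(X_1)\,|\,X_0=x]=\phi(x)+\sum_{j=1}^kh^j\cA_{j-1}\phi(x)+\OO(h^{k+1}).
\]
\end{ass}

The left-hand side depends only on the restriction of $\phi$ to $\MM$. Hence the $\cA_j$ act on functions on $\MM$, and any extension of $\phi$ may be used to compute them. Also, $\cA_j1=0$.

\begin{theorem}[{\cite[Thm.~2.5]{LV}}]\label{thm:criterion}
Let Assumptions~\ref{ass:elliptic} and~\ref{ass:expansion} hold and let $r\geq1$. Suppose that the integrator is ergodic, that $\cA_0=\LL$, and that $\cA_j^*\rho_\infty=0$ for $1\leq j<r$. Then the integrator has order $r$ for the invariant measure, and
\[
\err(\phi,h)=h^r\int_\MM\phi\rho_r\,d\sigma_\MM+\OO(h^{r+1})
=h^r\int_0^\infty\!\!\int_\MM u(\cdot,t)\,\cA_r^*\rho_\infty\,d\sigma_\MM\,dt+\OO(h^{r+1}),
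\]
where $\LL^*\rho_r=-\cA_r^*\rho_\infty$ and $\sigma_\MM(\rho_r)=0$.
\end{theorem}

Our hypotheses follow from those of \cite{LV}. In particular, connectedness is implicit there, since each component of $\MM$ carries an invariant measure and this measure is taken to be unique.

\section{Order two integrators for constrained Langevin dynamics}
\label{sec:RK}

We now turn to \eqref{eq:Langevin}. We recall the methods of \cite{LV}, state their order conditions, and reduce the main theorem to formula \eqref{eq:main}.

\subsection{Projected Runge-Kutta methods}

A method is given by matrices $A=(a_{ij})$ and $\hA=(\widehat a_{ij})$ in $\R^{s\times s}$ and a vector $d\in\R^s$. One step is $X_{n+1}=Y_s$, where, for $i=1,\dots,s$,
\begin{equation}\label{eq:RK}
\begin{gathered}
Y_i=X_n+h\sum_{j=1}^sa_{ij}f(Y_j)+\sigma\sqrt h\,d_i\xi_n+\lambda_i\sum_{j=1}^s\widehat a_{ij}g(Y_j),\\
\zeta(Y_i)=0\ \text{ if }\delta_i=1,\qquad\lambda_i=0\ \text{ if }\delta_i=0.
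\end{gathered}
\end{equation}
Here $\delta=\hA\ind$ has entries in $\{0,1\}$, $\delta_s=1$, and row $i$ of $\hA$ vanishes if $\delta_i=0$. We put $c=A\ind$ and denote by $b^T$ and $\widehat b^T$ the last rows of $A$ and $\hA$. The matrices need not be triangular.

The noise $\xi_n\in\R^D$ has a symmetric law with finite moments of all orders, and its moments up to degree four are those of a standard Gaussian vector. This covers both the Gaussian and the three-point variables used in \cite{LV}.
Replacing $(h,V,\sigma)$ by $(\sigma^2h,V/\sigma^2,1)$ changes neither the scheme nor $\mu_\infty$, so \emph{we take $\sigma=1$ from now on}.

For $X_n=x\in\MM$ and $h=0$, system \eqref{eq:RK} has the solution $Y_i=x$, $\lambda_i=0$. Its linearisation there decouples into stages. For a projected stage it is the map $(y,\lambda)\mapsto(y-\lambda g(x),(g(x),y))$, which is invertible, and for the other stages it is the identity. By the implicit function theorem and compactness, there is $\eps_0>0$ such that, for $\sqrt h(1+|\xi_n|)\leq\eps_0$, the system has a unique nearby solution, which is smooth in $(x,h,\sqrt h\xi_n)$. This solution defines the step. For larger $\xi_n$ the system may have no solution, and we let $X_{n+1}$ be any measurable function of $(x,h,\xi_n)$ with values in $\MM$. This case does not arise for bounded noise and small $h$.

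\begin{lemma}\label{lem:expansion}
Method \eqref{eq:RK} satisfies Assumption~\ref{ass:expansion}, and $\cA_{j-1}\phi$ is the expectation of the coefficient of $h^j$ in the Taylor expansion of $\phi(Y_s)$ in powers of $\sqrt h$.
\end{lemma}

\begin{proof}
Put $t=\sqrt h(1+|\xi|)$. For $t\leq\eps_0$, Taylor's formula gives
$\phi(X_1)=\sum_{j\leq2k+1}h^{j/2}\phi_j(x,\xi)+\OO(t^{2k+2})$.
Here $\phi_j$ is a polynomial in $\xi$ of degree at most $j$ and of the parity of $j$, whose coefficients are smooth differential operators applied to $\phi$. The estimate also holds for $t>\eps_0$, because $\phi$ is bounded on $\MM$ and the $j$th term is $\OO(t^j)$. On taking expectations, the terms with odd $j$ vanish.
\end{proof}

\subsection{Order two conditions for the invariant measure}

Products and powers of vectors of $\R^s$ are taken componentwise, a matrix acts on the whole product to its right, and $\av y=\widehat b^Ty$. For example, $\av{d\hA c}=\sum_{i,j}\widehat b_id_i\widehat a_{ij}c_j$. We introduce the vectors
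\[
\bar\delta=\ind-\delta,\qquad p=\bar\delta d,\qquad\alpha=\hA d,\qquad q=\hA p,
\]
and the numbers
\[
\beta=\av d,\quad\theta=\av{d\alpha},\quad\omega=\av{dq},\quad
\gamma=2\beta-\tfrac12,\quad\kappa=\beta^2-\gamma,\quad\nu=2\theta+\kappa.
\]

\begin{theorem}[Order two for the invariant measure]\label{thm:main}
Apply a method of the form \eqref{eq:RK} to equation \eqref{eq:Langevin} on the compact connected hypersurface $\MM$. Suppose that the method is ergodic and that
\begin{align}
&b^T\ind=d_s=1,\qquad\av p=0,\tag{C0}\\
&b^Td=\beta,\tag{C1}\\
&b^Tc=b^Td^2=\gamma,\qquad b^T(\bar\delta c)=b^Tp^2=0,\tag{C2}\\
&\av c=\av{d^2}=\gamma,\qquad\av{\bar\delta c}=\av{p^2}=\av{p^3}=0,\tag{C3}\\
&\av{cp}=0,\tag{C4}\\
&b^T(dq)=0,\tag{C5}\\
&\av{Ap}=-\kappa,\qquad\av{\bar\delta Ap}=0,\tag{C6}\\
&\av{d\hA c}=\av{d\hA d^2}=\nu,\qquad\av{d\hA p^2}=0,\tag{C7}\\
&\av{d^2\alpha}=\theta+\tfrac12\beta^2,\tag{C8}\\
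&\av{cq}+\av{d\hA(\bar\delta c)}=-\kappa-\omega,\tag{C9}\\
&\av{d^2q}=-\kappa-\omega,\tag{C10}\\
&\av{dq^2}=0,\tag{C11}\\
&\av{d\alpha^2}+3\av{d\hA(dq)}=2\nu+\beta^2-2\beta\theta.\tag{C12}
\end{align}
Then the method has order two for the invariant measure.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Thm.~3.8]{LV}. Condition (C0) is the consistency condition of \cite{LV}, and the twelve lines of their theorem give (C1)--(C12), in the same order, on substituting $\delta=\ind-\bar\delta$. The ninth and tenth lines first become
\[
-\av{cq}-\omega-2\theta+\av{d\hA(\delta c)}=2\kappa,\qquad
\av{d^2\alpha}-\av{d^2q}+\theta-\omega=2\theta+\tfrac12\beta^2+\kappa,
\]
and these are (C9) and (C10) in view of (C7) and (C8). The third line in \cite{LV} also requires $\av{d^3}=\gamma$, which we do not assume.
If $\delta=\ind$, then $p=q=0$, conditions (C6), (C9) and (C10) all reduce to $\kappa=0$, and we recover the shorter list given in \cite{LV} for that case, again without $\av{d^3}=\gamma$.
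\end{remark}

To state the formula behind the theorem, we define on $\MM$
\[
S=|g|^{-1}\Pi g'\Pi,\qquad\ell=-|g|^{-1}\big((f,N)+\tfrac12\tr S\big),\qquad F=f+\ell g,\qquad K=\Pi(f'+\ell g')\Pi.
\]
Primes denote derivatives in $\R^D$. The matrices $f'$, $g'$, $S$ and $K$ are symmetric, $S$ is the derivative of $N$ along $\MM$, and $K=\Pi F'\Pi$. For a tangent vector field $H$, let
\[
\Div_\mu H=e^{2V}\Div_\MM(e^{-2V}H)=\Div_\MM H+2(f,H).
\]
Since $\Delta_\MM\phi=\Delta\phi-\phi''(N,N)-(\tr S)\phi'N$, the generator of \eqref{eq:Langevin} is
\begin{equation}\label{eq:L}
\LL\phi=\tfrac12\Div_\mu\nabla_\MM\phi=\tfrac12\Delta\phi-\tfrac12\phi''(N,N)+\phi'F.
\end{equation}
It acts on vector-valued functions componentwise.

\begin{proposition}\label{prop:main}
Under (C0)--(C12), we have $\cA_0=\LL$ and
\[
\cA_1\phi=\tfrac12\LL^2\phi+\Div_\mu(B\nabla_\MM\phi),\qquad B=\big(\beta-\tfrac12\big)K+\tfrac\nu2S^2.
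\]
\end{proposition}

The proposition is proved in Section~\ref{sec:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:main} and \eqref{eq:L}, $\cA_1\phi=\Div_\mu(\frac14\nabla_\MM\LL\phi+B\nabla_\MM\phi)$. The divergence theorem gives $\mu_\infty(\cA_1\phi)=0$ for every $\phi$, that is, $\cA_1^*\rho_\infty=0$. Now apply Theorem~\ref{thm:criterion} with $r=2$.
\end{proof}

\begin{remark}
If moreover $\beta=\frac12$ and $\theta=\frac18$, then $B=0$ and $\cA_1=\frac12\LL^2$. With these values, (C0)--(C12) are the conditions for weak order two in \cite[Sect.~3.2]{LV}, apart from the one on $\av{d^3}$.
\end{remark}

\section{Tangent plane coordinates for computing the local error}
\label{sec:proof}

We prove Proposition~\ref{prop:main} at a fixed point $x\in\MM$. After a translation, $x=0$. Multiplying $\zeta$ by a positive constant changes neither the stages nor $S$, $F$ and $K$, so we may assume $|g(x)|=1$. Functions are evaluated at $x$ after all differentiations, unless stated otherwise. Let $(e_i)$ be an orthonormal basis of $T_x\MM$, and define the constants
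\[
\n=g(x),\qquad P=\Pi(x),\qquad m=Pg'\n,\qquad f_\n=(f,\n).
\]
Thus, at $x$,
\begin{equation}\label{eq:basic}
\ell=-f_\n-\tfrac12\tr S,\qquad Pg'y=Sy+(\n,y)m\quad\text{for all }y\in\R^D.
\end{equation}

Call a function $\phi$ \emph{flat} if $\phi(y)=\phi(Py)$ near $x$. Since $\MM$ is locally a graph over $T_x\MM$, every smooth function on $\MM$ has a flat extension near $x$. Let $\eta$ be the flat extension of the height $y\mapsto(\n,y)$, so that $\MM$ has the local equation $(\n,y)=\eta(y)$. Differentiating $\zeta(Py+\eta(y)\n)=0$ gives $\eta'=0$ and $\eta''=-S$ at $x$.

In the graph coordinates the metric is $I+\OO(|y|^2)$. The covariant Hessian $\nabla^2\psi$ at $x$ is therefore the ordinary Hessian of the flat extension $\psi(Py+\eta(y)\n)$. For a smooth function $\psi$ on $\R^D$ and tangent vectors $y_1,y_2$, this gives
\begin{equation}\label{eq:Hess}
\nabla^2\psi(y_1,y_2)=\psi''(y_1,y_2)-(Sy_1,y_2)\psi'\n,\qquad
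\LL\psi=\psi'Pf+\tfrac12\sum_i\nabla^2\psi(e_i,e_i).
\end{equation}
We write $\phi'':B=\sum_i\phi''(e_i,Be_i)$. The results will be expressed through four tangent vectors at $x$:
\[
J=Pf'\n+\ell m,\qquad w=\nabla_\MM(\n,F),\qquad R=P(\LL f+\ell\LL g)-SJ,\qquad T=\sum_iP\nabla^2g(e_i,Se_i).
\]

\subsection{The exact flow and the divergence term}

For a field $B$ of symmetric endomorphisms of the tangent spaces, let $\nabla_iB=P(\partial_{e_i}B)P$ be its covariant derivative at $x$. For flat $\phi$ we have
\begin{equation}\label{eq:divB}
\Div_\mu(B\nabla_\MM\phi)=\phi'':B+\phi'\Div_\mu B,\qquad\text{where}\quad\Div_\mu B=\sum_i(\nabla_iB)e_i+2Bf.
\end{equation}

\begin{lemma}\label{lem:geometry}
At $x$, for flat $\phi$,
\begin{align}
\LL^2\phi&=\tfrac14\Delta^2\phi+(\Delta\phi)'f+\phi''(f,f)+\phi'':\big(K-\tfrac12S^2\big)+\phi'(R+Sw),\label{eq:L2}\\
w&=\tfrac12\nabla\Delta\eta-Sf,\label{eq:w}\\
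\Div_\mu K&=2R+Sw,\label{eq:divK}\\
\Div_\mu(S^2)&=2S\LL g+T-4S^2m.\label{eq:divS}
\end{align}
\end{lemma}

\begin{proof}
We use the product rule $\LL(\psi_1\psi_2)=\psi_1\LL\psi_2+\psi_2\LL\psi_1+(\nabla_\MM\psi_1,\nabla_\MM\psi_2)$. From $F=f+\ell g$ we get $w=J+\nabla_\MM\ell$ and, since $Pg(x)=0$,
\begin{equation}\label{eq:LF}
P\LL F=P(\LL f+\ell\LL g)+S\nabla_\MM\ell=R+Sw.
\end{equation}
Now apply $\LL$ to the three terms on the right of \eqref{eq:L}. The derivatives of $\phi$ are flat, and $\LL\psi=\frac12\Delta\psi+\psi'f$ at $x$ for flat $\psi$. Moreover, $PF=Pf$ at $x$, and $PN(y)=Sy+\OO(|y|^2)$ for $y\in\MM$. Hence
\begin{gather*}
\LL\Delta\phi=\tfrac12\Delta^2\phi+(\Delta\phi)'f,\qquad\LL\big(\phi''(N,N)\big)=\phi'':S^2,\\
\LL(\phi'F)=\tfrac12(\Delta\phi)'f+\phi''(f,f)+\phi'':K+\phi'\LL F.
\end{gather*}
Together with \eqref{eq:LF}, this proves \eqref{eq:L2}.

The functions $\eta$ and $(\n,\cdot)$ agree on $\MM$ near $x$. Applying \eqref{eq:L} to both gives $(\n,F)=\frac12\Delta\eta+\eta'F+\OO(|y|^2)$ at $y\in\MM$. Differentiation at $x$ yields \eqref{eq:w}.

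Next, $\partial_{e_i}\Pi=-(Se_i)\n^T-\n(Se_i)^T$. For smooth $H\colon\MM\to\R^D$ and a tangent vector $y$, computing with the flat extension of $H$, for which $H'\n=0$, we find
\begin{equation}\label{eq:cov}
\big(\nabla_i(\Pi H'\Pi)\big)y=P\nabla^2H(e_i,y)-(\n,H'y)Se_i.
\end{equation}
For $H=F$ this gives $\Div_\mu K=2P\LL F-Sw$, which is \eqref{eq:divK}. For $H=g$ we have $\Pi g'\Pi=|g|S$ and $\nabla_\MM|g|=m$, so that
\[
(\nabla_iS)y=P\nabla^2g(e_i,y)-(m,y)Se_i-(m,e_i)Sy.
\]
It follows that $\sum_i(\nabla_iS)Se_i=T-2S^2m$ and $S\Div_\mu S=2S\LL g-2S^2m$. The sum of these two vectors is $\Div_\mu(S^2)$, which proves \eqref{eq:divS}.
\end{proof}

\subsection{One step of the numerical method}

Put $\eps=\sqrt h$ and split the noise as $\xi=v+z\n$ with $v=P\xi$. Every expectation below is that of a polynomial of degree at most four in $\xi$. We may therefore treat $v\in T_x\MM$ and $z\in\R$ as independent standard Gaussian variables.

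\begin{lemma}\label{lem:step}
Under (C0)--(C12), the step from $x$ has the expansion $PY_s=\eps v+\eps^2U_2+\eps^3U_3+\eps^4U_4+\dots$, where
\[
U_2=Pf-\beta zSv,\qquad\E[U_3v^T]=\beta K+(\theta-\beta)S^2,\qquad
\E[U_4]=\gamma R+\beta Sw+\tfrac\nu2\Div_\mu(S^2).
\]
\end{lemma}

\begin{proof}
We treat all stages at once. Let $Y^{[k]}$, $\lambda^{[k]}$ and $\psi^{[k]}$ be the coefficients of $\eps^k$ in $(Y_i)_i$, $(\lambda_i)_i$ and $(\psi(Y_i))_i$. The operations $A$, $\hA$, $b^T$ and $\av\cdot$ act on the stage index. By \eqref{eq:RK}, $Y^{[1]}=d\xi+\lambda^{[1]}\n$ and
\begin{equation}\label{eq:rec}
Y^{[k]}=Af^{[k-2]}+\lambda^{[k]}\n+\sum_{j=1}^{k-1}\lambda^{[j]}\hA g^{[k-j]},\qquad k\geq2.
\end{equation}
The multiplier $\lambda^{[k]}$ is determined by $(\n,Y^{[k]})=\eta^{[k]}$ on the projected stages, and it is zero on the others. We shall use $\delta\hA=\hA$, $p\alpha=pq=p\delta=0$, $dp=p^2$ and $\delta d^2=d^2-p^2$.

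\medskip\noindent\emph{Step 1: orders one and two.}
Since $\eta^{[1]}=0$, we have
\[
\lambda^{[1]}=-\delta dz,\qquad Y^{[1]}=dv+pz\n,\qquad\hA g^{[1]}=\alpha g'v+qzg'\n.
\]
Then $\eta^{[2]}=-\frac12d^2(Sv,v)$, and \eqref{eq:rec} gives
\begin{align}
Y^{[2]}&=cPf-d\alpha\,zSv-dq\,z^2m+\big(\bar\delta cf_\n-\tfrac12\delta d^2(Sv,v)\big)\n,\label{eq:Y2}\\
\lambda^{[2]}&=-\delta cf_\n-\tfrac12\delta d^2(Sv,v)+d\alpha\,z(m,v)+dq\,z^2(\n,g'\n).\label{eq:l2}
\end{align}
We also record
\begin{equation}\label{eq:eta3}
\eta^{[3]}=-d\,(Sv,Y^{[2]})+\tfrac16d^3\eta'''(v,v,v).
\end{equation}
On the last stage, (C0) gives $c_s=d_s=1$, $\alpha_s=\beta$ and $q_s=0$, which proves the formula for $U_2$. Write $\Lambda_k=\lambda^{[k]}_s$. Then $\Lambda_1=-z$, $\av{g^{[1]}}=\beta g'v$ and $\Lambda_2=-f_\n-\frac12(Sv,v)+\beta z(m,v)$. Since $\E[(Sv,v)vv^T]=(\tr S)P+2S$,
\begin{equation}\label{eq:moments}
\E[\Lambda_2]=\E[\Lambda_2z^2]=\ell,\qquad\E[\Lambda_2zv]=\beta m,\qquad\E[\Lambda_2vv^T]=\ell P-S.
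\end{equation}
The projection $P$ removes $\Lambda_4$ from \eqref{eq:rec} and leaves
\begin{equation}\label{eq:U4}
U_4=Pb^Tf^{[2]}+\Lambda_2P\av{g^{[2]}}+\beta\Lambda_3Sv-zP\av{g^{[3]}}.
\end{equation}
The expectations of these four terms are (I)--(IV) below.

\medskip\noindent\emph{Step 2: weighted sums over the stages.}
For smooth $\psi$ we have $\psi^{[2]}=\psi'Y^{[2]}+\frac12\psi''(Y^{[1]},Y^{[1]})$. By \eqref{eq:Y2} and \eqref{eq:Hess},
\[
\psi^{[2]}=c\,\psi'Pf+\tfrac12d^2\,\nabla^2\psi(v,v)-d\alpha\,z\psi'Sv-dq\,z^2\psi'm+\bar\delta c\,f_\n\psi'\n+p^2r_\psi,
\]
where $r_\psi=\frac12(Sv,v)\psi'\n+z\psi''(v,\n)+\frac12z^2\psi''(\n,\n)$ is the same for all stages. By (C2), (C3) and (C7), each of the three sums $b^T(\cdot)$, $\av\cdot$ and $\av{d\hA\,\cdot}$ annihilates $p^2$ and takes equal values on $c$ and $d^2$. Using also (C5) and $\E[z^4]=3$, we obtain
\begin{align}
\E[Pb^Tf^{[2]}]&=\gamma P\LL f,\tag{I}\\
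\av{g^{[2]}}&=\gamma\big(g'Pf+\tfrac12\nabla^2g(v,v)\big)-\theta zg'Sv-\omega z^2g'm,\label{eq:g2}\\
\E[z^2P\av{d\hA g^{[2]}}]&=\nu P\LL g-3\av{d\hA(dq)}Sm+\av{d\hA(\bar\delta c)}f_\n m.\label{eq:Ag2}
\end{align}
From \eqref{eq:g2} and \eqref{eq:moments},
\begin{equation}
\E[\Lambda_2P\av{g^{[2]}}]=\gamma\ell P\LL g-\tfrac\gamma2T-\beta\theta S^2m-\omega\ell Sm.\tag{II}
\end{equation}

\medskip\noindent\emph{Step 3: the last stage at order three.}
By \eqref{eq:rec}, $Y_s^{[3]}=\Lambda_3\n+Z$ with $Z=b^Tf^{[1]}+\beta\Lambda_2g'v-z\av{g^{[2]}}$. Condition (C1), \eqref{eq:moments} and \eqref{eq:g2} give
\[
\E[Zv^T]=\beta(f'+\ell g')P+(\theta-\beta)g'S.
\]
The tangential part of this identity is the formula for $\E[U_3v^T]$. Its normal part reads $\E[(\n,Z)v]=\beta J+(\theta-\beta)Sm$. Now $\Lambda_3=\eta_s^{[3]}-(\n,Z)$, and $\E[\eta_s^{[3]}v]=-Sf+\frac12\nabla\Delta\eta=w$ by \eqref{eq:eta3} and \eqref{eq:w}. Hence
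\begin{equation}
\E[\beta\Lambda_3Sv]=\beta Sw-\beta^2SJ+(\beta^2-\beta\theta)S^2m.\tag{III}
\end{equation}

\medskip\noindent\emph{Step 4: the internal stages at order three.}
In the last term of \eqref{eq:U4}, only the part of
\[
g^{[3]}=g'Y^{[3]}+g''(Y^{[1]},Y^{[2]})+\tfrac16g'''(Y^{[1]},Y^{[1]},Y^{[1]})
\]
that is odd in $z$ contributes to the expectation. In the $g'''$ term, every monomial containing $z$ carries the factor $p^3$, so this term contributes nothing by (C3). In the $g''$ term, $pY^{[2]}=cpf$ contributes nothing by (C4), and \eqref{eq:Y2} leaves
\[
\E[z\av{d\,g''(v,Y^{[2]})}]=-\av{d^2\alpha}\sum_ig''(e_i,Se_i).
\]
The normal part of $Y^{[3]}$ is $(\n,Y^{[3]})=\delta\eta^{[3]}+\bar\delta A(\n,f^{[1]})$. By \eqref{eq:eta3}, \eqref{eq:Y2} and (C6),
\[
\E[z\av{(\n,Y^{[3]})}]=\av{d^2\alpha}\tr(S^2)+\av{\bar\delta Ap}(\n,f'\n)=\av{d^2\alpha}\tr(S^2).
\]
By \eqref{eq:Hess}, $T=\sum_iPg''(e_i,Se_i)-\tr(S^2)m$. In view of \eqref{eq:basic}, the last two displays combine to
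\begin{equation}\label{eq:g3}
\E[zP\av{g^{[3]}}]=S\,\E[zP\av{Y^{[3]}}]-\av{d^2\alpha}T.
\end{equation}
It remains to treat the tangential part, which by \eqref{eq:rec} is
\[
PY^{[3]}=APf^{[1]}+\lambda^{[2]}(\alpha Sv+qzm)-dz\,\hA Pg^{[2]}.
\]
Using \eqref{eq:l2} for the second term and \eqref{eq:Ag2} for the third, we find
\begin{align*}
\E[zP\av{Y^{[3]}}]
&=\av{Ap}Pf'\n-\nu P\LL g+\big(\av{d\alpha^2}+3\av{d\hA(dq)}\big)Sm\\
&\quad+\Big(3\av{dq^2}(\n,g'\n)-\big(\av{cq}+\av{d\hA(\bar\delta c)}\big)f_\n-\tfrac12\av{d^2q}\tr S\Big)m.
\end{align*}
By (C9)--(C11), the second line equals $-(\kappa+\omega)\ell m$. We insert (C6) and (C12) in the first line and substitute into \eqref{eq:g3}, where $\av{d^2\alpha}=\frac12(\nu+\gamma)$ by (C8). This gives
\begin{equation}
-\E[zP\av{g^{[3]}}]=\kappa SJ+\omega\ell Sm+\nu S\LL g-(2\nu+\beta^2-2\beta\theta)S^2m+\tfrac12(\nu+\gamma)T.\tag{IV}
\end{equation}

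Finally, we add (I)--(IV). Since $\kappa-\beta^2=-\gamma$,
\[
\E[U_4]=\gamma\big(P(\LL f+\ell\LL g)-SJ\big)+\beta Sw+\tfrac\nu2\big(2S\LL g+T-4S^2m\big).
\]
By the definition of $R$ and \eqref{eq:divS}, this is the stated formula.
\end{proof}

\subsection{Comparison of the two expansions}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
All the operators involved depend only on the restriction of $\phi$ to $\MM$, so we take $\phi$ flat. Then $\phi(Y_s)=\phi(PY_s)$, and Lemmas~\ref{lem:expansion} and~\ref{lem:step} give at $x$
\[
\cA_0\phi=\E\big[\tfrac12\phi''(v,v)+\phi'U_2\big]=\tfrac12\Delta\phi+\phi'f=\LL\phi
\]
and
\begin{align*}
\cA_1\phi&=\E\big[\tfrac1{24}\phi^{(4)}(v,v,v,v)+\tfrac12\phi'''(v,v,U_2)+\tfrac12\phi''(U_2,U_2)+\phi''(v,U_3)+\phi'U_4\big]\\
&=\tfrac18\Delta^2\phi+\tfrac12(\Delta\phi)'f+\tfrac12\phi''(f,f)+\phi'':\big(\beta K+(\theta-\beta+\tfrac12\beta^2)S^2\big)+\phi'\E[U_4].
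\end{align*}
Subtract half of \eqref{eq:L2}. The first three terms cancel. Since $\theta-\beta+\frac12\beta^2+\frac14=\frac\nu2$ and $\gamma-\frac12=2(\beta-\frac12)$, what remains is
\[
\cA_1\phi-\tfrac12\LL^2\phi=\phi'':B+\phi'\Big(\big(\beta-\tfrac12\big)(2R+Sw)+\tfrac\nu2\Div_\mu(S^2)\Big).
\]
By \eqref{eq:divK} and \eqref{eq:divB}, the right-hand side is $\Div_\mu(B\nabla_\MM\phi)$. As $x\in\MM$ was arbitrary, the proof is complete.
\end{proof}

\begin{remark}
The extra condition in \cite{LV} comes from two entries of their Table~3 that contain $\av{\delta d^3}$. Our calculation produces no such term. On projected stages, $d^3$ enters $z\av{g^{[3]}}$ only through $z\,g'''(v,v,v)$ and $z\,\eta'''(v,v,v)$, and both have mean zero. The discrepancy does not affect the validity of the theorem in \cite{LV}, whose conditions are only claimed to be sufficient.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:criterion}}
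\label{app:criterion}

Following \cite{MST}, let $\psi$ be a smooth solution of $\LL\psi=\phi-\mu_\infty(\phi)$. The telescoping average $\frac1M\sum_{n<M}\E[\psi(X_{n+1})-\psi(X_n)]$ tends to zero as $M\to\infty$. Expand each term by Assumption~\ref{ass:expansion}. Ergodicity and bounded convergence then give
\[
\sum_{j=0}^rh^j\mu^h(\cA_j\psi)=\OO(h^{r+1}).
\]
The term $j=0$ is $\err(\phi,h)$, and $\mu_\infty(\cA_j\psi)=0$ for $1\leq j<r$. Therefore
\begin{equation}\label{eq:boot}
\err(\phi,h)=-h^r\mu_\infty(\cA_r\psi)-\sum_{j=1}^rh^j\err(\cA_j\psi,h)+\OO(h^{r+1}).
\end{equation}
The error is $\OO(1)$ for every test function. If it is $\OO(h^k)$ for every test function and $k<r$, then \eqref{eq:boot} shows that it is $\OO(h^{k+1})$. By induction it is $\OO(h^r)$, with a constant independent of $X_0$. One more use of \eqref{eq:boot} gives
\[
\err(\phi,h)=-h^r\mu_\infty(\cA_r\psi)+\OO(h^{r+1}).
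\]

It remains to identify the coefficient. Since $\cA_r1=0$, the function $\cA_r^*\rho_\infty$ has integral zero. Hence $\rho_r$ exists, and
\[
-\mu_\infty(\cA_r\psi)=\int_\MM\psi\,\LL^*\rho_r\,d\sigma_\MM=\int_\MM\big(\phi-\mu_\infty(\phi)\big)\rho_r\,d\sigma_\MM=\int_\MM\phi\rho_r\,d\sigma_\MM.
\]
For the second expression, Dynkin's formula gives, uniformly in $x$ as $t\to\infty$,
\[
\int_0^t\big(u(x,\tau)-\mu_\infty(\phi)\big)d\tau=\E[\psi(X(t))\,|\,X(0)=x]-\psi(x)\longrightarrow\mu_\infty(\psi)-\psi(x).
\]
Integrating against $\cA_r^*\rho_\infty\,d\sigma_\MM$ removes the constants and leaves
\[
\int_0^\infty\!\!\int_\MM u(\cdot,t)\,\cA_r^*\rho_\infty\,d\sigma_\MM\,dt=-\mu_\infty(\cA_r\psi).
\]
This proves the theorem.\qed

\end{document}
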